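# A Short Proof of the Fixed Design Confidence Bound for the Linear Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the variance-dependent confidence bound of Jun, Jain, Mason and Nassif (2021) for the logistic maximum likelihood estimator (MLE). The original proof bounds the error of the MLE in terms of itself and solves the resulting inequality. We instead check that one explicit point nearly solves the likelihood equations, and convexity then places the MLE next to it. The conclusion keeps all of its original constants. The burn-in condition printed in the arXiv version of the theorem is insufficient, as we show by example. Our condition is weaker than the one used in the original proof and the one adopted in its authors' follow-up work.

## 1 Introduction

A bandit algorithm facing binary rewards must judge how accurately it knows the value of each arm. In the linear logistic model, an arm $x\in\mathbb R^d$ pays $1$ with probability $\mu(x^\top\theta^*)$, where $\mu(a)=1/(1+e^{-a})$. The algorithm therefore needs a confidence interval for $x^\top\theta^*$. Jun et al. (2021, Theorem 1) showed that, for a fixed design satisfying a *burn-in* condition, the MLE $\hat\theta_t$ obeys

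$$|x^\top(\hat\theta_t-\theta^*)|\le O\Big(\|x\|_{H_t(\theta^*)^{-1}}\sqrt{\log(t/\delta)}\Big)$$

with probability at least $1-\delta$, where $H_t$ is the Fisher information. The width has no explicit factor of the dimension or of the worst-case inverse variance. Their guarantees for pure exploration and contextual bandits rest on this bound. We make two contributions.

**A direct proof.** We study the likelihood around the point reached by one Newton step from $\theta^*$. This step is linear in the noise, so it is easy to control, and no estimate has the MLE on its right-hand side. A single inequality for the Hessian gives the concentration bounds, the existence and location of the MLE, and the comparison of empirical and true variances. The complete proof is Appendix A. It consists of two short lemmas and relies on no result from the cited papers.

**A corrected burn-in condition.** The theorem is false exactly as printed in the arXiv version, even for $d=1$, because the logarithmic term of its burn-in condition needs a larger constant. We prove that the constant $25$ suffices, with the coefficient of $d$ still equal to $1$. Appendix B shows that the constant $5$ does not suffice.

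## 2 The Confidence Interval for the Linear Logistic MLE

Let $x_1,\dots,x_t$ be fixed vectors spanning $\mathbb R^d$, of which $t_{\mathsf{eff}}$ are distinct. Let $y_s\sim\mathsf{Bernoulli}(\mu(x_s^\top\theta^*))$ be independent. A random design is covered by conditioning, provided the rewards have this law given the design. The MLE and the Fisher information are

$$\hat\theta_t=\arg\min_{\theta\in\mathbb R^d}\sum_{s=1}^t\Big[\log\big(1+e^{x_s^\top\theta}\big)-y_sx_s^\top\theta\Big],\qquad H_t(\theta)=\sum_{s=1}^t\dot\mu(x_s^\top\theta)\,x_sx_s^\top .$$

We write $\|x\|_A^2=x^\top Ax$, $H=H_t(\theta^*)$ and $\xi=\max_s\|x_s\|_{H^{-1}}$.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $x\in\mathbb R^d$, and let $L=\log\frac{2(2+t_{\mathsf{eff}})}{\delta}$. Suppose that*

$$\xi^2\le\frac1{\max\{d,\,25L\}}. \tag{1}$$

*Then, with probability at least $1-\delta$, the MLE exists, is unique, and satisfies both*

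$$|x^\top(\hat\theta_t-\theta^*)|\le 3.5\,\|x\|_{H^{-1}}\sqrt L \tag{2}$$

*and*

$$\tfrac1{\sqrt{2.2}}\,\|x'\|_{H^{-1}}\le\|x'\|_{H_t(\hat\theta_t)^{-1}}\le\sqrt{2.2}\,\|x'\|_{H^{-1}}\qquad\text{for all }x'\in\mathbb R^d. \tag{3}$$

**Remark 1.** Inequalities (2) and (3) are exactly the conclusion of Jun et al., who call the second one $\mathcal E_{\mathsf{var}}$. Together they give the empirical width $5.2\,\|x\|_{H_t(\hat\theta_t)^{-1}}\sqrt L$. If $\xi^{-2}\ge4d+25L$, our proof improves $3.5$ to $2.4$, the constant shown in those authors' conference slides.

**Comparison to previous work.** Let $L'=L+\log3$. The table lists the burn-in conditions that have been attached to this bound.

| Source | Required lower bound on $\xi^{-2}$ |
|---|---|
| Jun et al., Theorem 1 as printed (insufficient) | $d+L'$ |
| Jun et al., as assumed in their proof from Lemma 4 on | $0.17^{-2}(d+L')\approx34.6\,(d+L')$ |
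| Mason et al. (2022), when applying the theorem | $\max\{d+L',\ 6.1^2L'\}$ |
| Theorem 1 above | $\max\{d,\ 25L\}$ |

The second and third conditions each imply (1). So does the first whenever $d\ge24L$.

The proof of Jun et al. builds on Li et al. (2017). It writes the likelihood equations using a secant matrix that depends on $\hat\theta_t$, and expands the inverse of that matrix around $H^{-1}$. The remainder then involves $\max_s|x_s^\top(\hat\theta_t-\theta^*)|$. This quantity is bounded once crudely, bounded again through an implicit inequality, and substituted back. The proof also uses a covering argument and a separate lemma for (3).

We keep three of their ideas: splitting off the linear term, measuring changes of curvature by $\max_s|x_s^\top u|$, and taking a union bound over the distinct $x_s$. We need no secant matrix, matrix expansion, preliminary bound, implicit inequality or covering. We also prove that the MLE exists, which their argument takes for granted.

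We know of no other proof of the theorem. Mason et al. (2022) invoke it as a known result. Bae and Lee (2026) obtain a dimension-free width by changing the estimator to a Newton correction with sample splitting, and their width depends on the worst-case variance. Kuchibhotla (2018) compares M-estimators with their first Newton iterate, but works on a ball centered at $\theta^*$. Here that gives a remainder of order $\xi(d+L)$, which can be of order $\sqrt d$ when $\xi^2$ is of order $1/d$.

Our individual tools are known. The Hessian inequality (4) below is the self-concordance property used by Bach (2010) and Faury et al. (2020). Trapping a convex minimizer near the minimizer of a quadratic approximation is classical (Hjort and Pollard, 1993), and Bach (2010) locates the minimizer from a small gradient. Bounding a norm by Gaussian averaging appears in Hsu et al. (2012), and truncated versions appear in Faury et al. (2020) and Spokoiny (2023). Our contribution is to combine these tools so that the self-referential step disappears.

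**Tightness of the burn-in condition.** Under the printed condition, each of (2) and (3) can fail with probability greater than $\delta$. Moreover, Theorem 1 becomes false if $25$ is replaced by $5$. The examples are in Appendix B.

*Proof sketch of Theorem 1.* Change coordinates so that $H=I$. One Newton step from $\theta^*$ leads to $\theta^*+z$, where $z=\sum_s(y_s-\mu(x_s^\top\theta^*))x_s$. With high probability, this step moves every $x_s^\top\theta$ by $O(\xi\sqrt L)$ and has length $O(\sqrt{d+L})=O(1/\xi)$. The Hessian thus changes by $O(\xi\sqrt L)$ along the step, so the gradient at its end has norm $O(\xi\sqrt L)\cdot O(1/\xi)=O(\sqrt L)$. The loss has curvature of constant order nearby. Hence the MLE lies within $O(\sqrt L)$ of $\theta^*+z$.

## 3 Future work

The best constant in front of $L$ in (1) lies between $5$ and $25$, and we have not determined it. We also do not address whether the term $d$ is necessary. Mason et al. (2022) give evidence that it is, based on the bias of the MLE.

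## A Proof of Theorem 1

Multiply the vectors $x_s,x,x'$ by $H^{-1/2}$ and all parameters by $H^{1/2}$. This changes neither the hypothesis nor the conclusion, so we may assume $H=I$ and $\|x_s\|\le\xi$. We use the following notation.

- $z=\sum_s(y_s-\mu(x_s^\top\theta^*))\,x_s$ is the score.
- $D(u)=\max_s|x_s^\top u|$. This is a norm, and $D(u)\le\xi\|u\|$.
- $\psi(u)=\log\mathbb E\,e^{u^\top z}$ is the cumulant generating function of the score.

By independence,

$$\psi(u)=\sum_s\left[\log\frac{1+e^{x_s^\top(\theta^*+u)}}{1+e^{x_s^\top\theta^*}}-\mu(x_s^\top\theta^*)\,x_s^\top u\right].$$

Hence the negative log-likelihood at $\theta^*+u$ equals, up to a term free of $u$,

$$F(u)=\psi(u)-z^\top u .$$

**The Hessian inequality.** We have $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla^2\psi(u)=H_t(\theta^*+u)$. Since $|(\log\dot\mu)'|=|1-2\mu|\le1$, moving from $\theta^*$ to $\theta^*+u$ changes each weight in $H_t$ by a factor of at most $e^{D(u)}$. Therefore

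$$e^{-D(u)}I\preceq\nabla^2\psi(u)\preceq e^{D(u)}I. \tag{4}$$

If $D(u)\le0.3$, integrating (4) along the segment from $0$ to $u$ gives

$$\psi(u)\le\|u\|^2\int_0^1(1-v)\,e^{vD(u)}\,dv\le\tfrac59\|u\|^2, \tag{5}$$

$$\|\nabla\psi(u)-u\|\le\|u\|\int_0^1\big(e^{vD(u)}-1\big)\,dv\le\tfrac59D(u)\|u\|. \tag{6}$$

Both lines use that $(e^a-1-a)/a^2$ is increasing for $a>0$ and is below $5/9$ at $a=0.3$, because $e^{0.3}<1.35$.

**The linear term.** The first lemma contains all the probability in the proof.

**Lemma 1.** *If $\xi^2\le1/(25L)$, then with probability at least $1-\delta$,*

$$|x^\top z|\le1.5\sqrt L\,\|x\|,\qquad D(z)\le1.5\,\xi\sqrt L\le 0.3,\qquad\|z\|^2\le\tfrac43d+8L .$$

*Proof.* Any fixed $u$ of length $1.5\sqrt L$ has $D(u)\le1.5\,\xi\sqrt L\le0.3$. By Markov's inequality and (5),

$$\mathbb P\big(u^\top z>\|u\|^2\big)\le e^{\psi(u)-\|u\|^2}\le e^{-\frac49\|u\|^2}=e^{-L}.$$

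Take $u$ in the directions of $\pm x$ and $\pm x_s$, ignoring zero vectors. The first two claims then hold outside an event of probability at most $2(1+t_{\mathsf{eff}})e^{-L}$.

For the third claim, let $U\sim\mathcal N(0,I/4)$ be independent of $z$. Each $x_s^\top U$ has variance at most $1/(100L)$, so $\mathbb P(D(U)>0.2)\le2t_{\mathsf{eff}}\,e^{-2L}\le\frac12$. Whenever $D(z)\le0.3$, completing the square gives

$$\mathbb E_U\Big[e^{U^\top z}\,\mathbf 1\{D(U)\le0.3\}\Big]=e^{\|z\|^2/8}\;\mathbb P_U\big(D(U+z/4)\le0.3\big)\ge\tfrac12e^{\|z\|^2/8}.$$

Average over $z$, exchange the two expectations, and apply (5):

$$\mathbb E\Big[e^{\|z\|^2/8}\,\mathbf 1\{D(z)\le0.3\}\Big]\le2\,\mathbb E\,e^{\frac59\|U\|^2}=2\,(18/13)^{d/2}\le2e^{d/6}.$$

By Markov's inequality, the event $\{D(z)\le0.3,\ \|z\|^2>\frac43d+8L\}$ has probability at most $2e^{-L}$. The failure probabilities add up to $2(2+t_{\mathsf{eff}})e^{-L}=\delta$. ∎

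**The remainder.** The second lemma is deterministic.

**Lemma 2.** *If $D(z)\le0.3$ and $\xi\|z\|\le4/3$, then $F$ has a unique minimizer $\hat u$, and $\|\hat u-z\|\le D(z)\|z\|$.*

*Proof.* By (4), $F$ is strictly convex. If $z=0$, then $\hat u=0$. Otherwise let $r=D(z)\|z\|>0$. By (6),

$$\|\nabla F(z)\|=\|\nabla\psi(z)-z\|\le\tfrac59r.$$

If $\|h\|=r$, then $D(h)\le\xi r\le0.4$, so $D(z+vh)\le0.3+0.4v$ for $v\in[0,1]$. By (4) and Jensen's inequality,

$$h^\top\nabla F(z+h)\ge h^\top\nabla F(z)+r^2\int_0^1e^{-0.3-0.4v}\,dv\ge\big(e^{-1/2}-\tfrac59\big)r^2>0 .$$

Thus $F$ has a positive outward derivative everywhere on the sphere of radius $r$ around $z$. Its minimum over the closed ball is therefore attained in the interior. By strict convexity, that point is the unique global minimizer. ∎

**Putting it together.** On the event of Lemma 1, condition (1) gives $\xi^2\|z\|^2\le\frac43+\frac8{25}<(\frac43)^2$. So Lemma 2 applies, the MLE is $\hat\theta_t=\theta^*+\hat u$, and

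$$\|\hat u-z\|\le1.5\sqrt L\cdot\xi\|z\|\le2\sqrt L . \tag{7}$$

By the triangle inequality,

$$|x^\top\hat u|\le(1.5+2)\sqrt L\,\|x\|,\qquad D(\hat u)\le(1.5+2)\,\xi\sqrt L\le0.7 .$$

The first bound is (2). The second, with (4) and $e^{0.7}<2.2$, gives $\frac1{2.2}I\preceq H_t(\hat\theta_t)\preceq2.2\,I$, which is (3). This proves Theorem 1. ∎

For Remark 1, note that $\xi^{-2}\ge4d+25L$ gives $\xi^2\|z\|^2\le\frac13<0.6^2$. The right side of (7) then becomes $0.9\sqrt L$, and the constant in (2) becomes $2.4$.

## B Comments on the Burn-in Condition of Jun et al. (2021)

This appendix is not used in the proof. It shows why the printed hypothesis has to change.

Take $d=1$ and $x=x_1=\dots=x_t=1$, so that $t_{\mathsf{eff}}=1$ and $L=\log(6/\delta)$. Put $p=\mu(\theta^*)$ and $N=\sum_sy_s$. Then $\xi^{-2}=H=tp(1-p)$, and the printed condition reads

$$H\ge1+\log(18/\delta). \tag{8}$$

When $0<N<t$, we have $\hat\theta_t=\log\frac N{t-N}$ and $H_t(\hat\theta_t)=N(1-N/t)$. Inequality (3) requires $H_t(\hat\theta_t)\ge H/2.2$.

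**Example 1: the variance comparison fails under (8).** Let $t=100$, $p=0.1$ and $\delta=0.01$. Then $H=9>1+\log1800$, so (8) holds. If $N=4$, then $H_t(\hat\theta_t)=3.84<9/2.2$, so (3) fails. This happens with probability

$$\binom{100}4\,(0.1)^4(0.9)^{96}>0.015>\delta .$$

In the next two examples we fix $H$ and let $t\to\infty$, choosing $p<1/2$ with $tp(1-p)=H$. Then $N$ converges in law to a Poisson variable with mean $H$. The limiting inequalities are strict, so they hold for all large finite $t$.

**Example 2: the confidence interval fails under (8).** Let $H=100$ and $\delta=18e^{-99}$, so that (8) holds with equality. Since $L<100$, the right side of (2) is below $3.5$. If $N=1$, then $\theta^*-\hat\theta_t\to\log100>3.5$. Finally, $\mathbb P(N=1)\to100e^{-100}>\delta$.

**Example 3: the constant $25$ cannot be lowered to $5$.** Let $H=1100$ and $\delta=6e^{-220}$, so that $\xi^{-2}=\max\{d,5L\}$. If $N=500$, then $H_t(\hat\theta_t)<500=H/2.2$, so (3) fails. Using $k!\le e\sqrt k\,(k/e)^k$,

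$$\mathbb P(N=500)\to\frac{e^{-1100}\,1100^{500}}{500!}\ge\frac{e^{-600}\,(2.2)^{500}}{e\sqrt{500}}>e^{-210}>\delta .$$
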